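# EXPECTED REGRET, TRANSPORT COSTS, AND THE QUADRANGLE OF RISK

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar's quadrangle theorem for stochastic divergences links risk, regret, deviation and error on a finite state space, under one nominal distribution of full support. His paper leaves open the choice of a natural regret for Wasserstein divergence. Here a stronger conclusion is sought: the regret should be the nominal expectation of a single convex, monotone kernel that serves all nominal distributions at once.

On a Polish space, such a kernel is constructed for the risk measure dual to Wasserstein divergence, for continuous costs that are bounded or are powers of a metric. For Wasserstein neighborhoods of radius β and a bounded continuous cost, a kernel exists if and only if the moves costing more than β form a cyclically antimonotone set. This holds at every radius under the triangle inequality, and otherwise at all but countably many radii. For powers of the Euclidean distance on closed convex sets, the only nontrivial case with a kernel is the first power on a segment of length at most 2β. The corresponding questions are also settled for all divergences on a finite space that require densities.

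**Keywords:** *risk quadrangle, coherent regret, subaversity, stochastic divergences, Wasserstein neighborhoods, cyclical monotonicity, distributionally robust optimization.*

## 1 Regret without a fixed nominal distribution

Much of the usefulness of conditional value-at-risk comes from the formula of Rockafellar and Uryasev [14],
$$\mathrm{CVaR}_\gamma(X)=\min_C\big\{C+(1-\gamma)^{-1}E_{P_0}[(X-C)_+]\big\}. \tag{1.1}$$
An amount $C$ is paid in advance, and the remaining loss is charged through a *regret*. That regret is the expectation of a convex, monotone expression in which the nominal distribution $P_0$ does not appear. Sample averages therefore estimate it without bias, and new data do not change the expression being averaged.

A stochastic divergence $\mathcal I(P\|P_0)$ generates a *parent* risk measure and, for $\beta>0$, *neighborhood* risk measures:
$$\mathcal R(X;P_0)=\sup_P\{E_P[X]-\mathcal I(P\|P_0)\},\qquad \mathcal R_\beta(X;P_0)=\sup_{\mathcal I(P\|P_0)\le\beta}E_P[X]. \tag{1.2}$$
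Rockafellar [13] placed both in the risk quadrangle of [15]. His concluding Theorem 5.6 propagates coherency and subaversity through the quadrangle when the state space is finite and $P_0$ has full support. Grechuk, Malandii, Rockafellar and Uryasev [10] have extended the theory to $\mathcal L^p$ spaces, again over a fixed $P_0$.

For fixed $P_0$, regrets are plentiful, and the difficulty emphasized in [13] is to find a natural one. That is done there for $\varphi$-divergences and CVaR divergence, but left undone for Wasserstein divergence. We make the requirement precise by asking for the structure of (1.1):
$$\text{risk of }X\text{ under }P_0=\min_C\Big\{C+\int v_a(X-C)\,P_0(da)\Big\}\quad\text{for all }X\text{ and all }P_0. \tag{1.3}$$
Each $v_a$ is to be a coherent regret. It may depend on the whole function $X$, not only on $X(a)$. When (1.3) holds, we speak of an *expectational quadrangle*. Our aim is to determine when the quadrangle theorem holds in this stronger form.

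The closest earlier classifications concern law-invariant risk measures. With $v_a(X)=u(X(a))$, formula (1.3) is the optimized certainty equivalent of Ben-Tal and Teboulle [2]. Embrechts, Mao, Wang and Wang [6] identified, under a continuity condition, the coherent Bayes risks as mixtures of CVaR and the mean. Blier-Wong, Lauzier and Van Oosten [5] recently axiomatized optimized certainty equivalents. Wasserstein risk lies outside these results, because it depends on the geometry of the states.

For Wasserstein neighborhoods there is a well-known minimization formula over a Lagrange multiplier [4], [7], [9], [18]. It has been combined with certainty equivalents in [1] and [3]. The multiplier is not a shift of the loss, however, so that formula is not of the form (1.3). To our knowledge, whether it can be put in that form has not been determined.

Section 2 sets up the quadrangle for arbitrary nominal distributions on a Polish space. Section 3 classifies, on finite spaces, the divergences requiring densities for which (1.3) holds. Section 4 constructs a Wasserstein regret under a growth condition on the cost. Section 5 contains the main result, Theorem 5.5. For bounded continuous costs it gives an exact criterion for (1.3) to hold for Wasserstein neighborhoods, apart from at most countably many radii when the triangle inequality fails. For metric costs, bounded or not, it decides every radius.

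## 2 The quadrangle on a general state space

Let $\Omega$ be a Polish space with at least two points. Let $\mathbf L$ be the space of bounded Borel functions on $\Omega$, with the supremum norm. Distributions are Borel probability measures, and $\delta_a$ is the unit mass at $a$. We write $E$ for $E_{P_0}$. Functions that agree almost surely are not identified, since transport can reach sets of nominal probability zero.

**Definition 2.1** (coherent regret and subaversity). *A coherent regret relative to $P_0$ is a functional $\mathcal V:\mathbf L\to(-\infty,\infty]$ such that:*

(V1) *$\mathcal V$ is convex and lower semicontinuous;*

(V2) *$\mathcal V(0)=0$, $\mathcal V\ge E$, and the interval $\{C\mid\mathcal V(C)=C\}$ is bounded;*

(V3) *$\mathcal V(X)\le\mathcal V(X')$ when $X\le X'$.*

*Call $X$ neutral for a functional $\mathcal F$ if $\mathcal F(\lambda X)=\lambda E[X]$ for all $\lambda>0$. A regret is subaverse if its neutral elements vanish almost surely, and fully subaverse if they are also $\le0$ everywhere. For a risk measure, the same terms apply up to the addition of a constant.*

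Monotonicity makes every $X\le0$ that vanishes almost surely neutral, so full subaversity is the most that can be asked. For finite $\Omega$ and full support, both notions reduce to the subaversity of [13].

**Definition 2.2** (regret kernels). *A regret kernel is a family $(v_a)_{a\in\Omega}$ in which $v_a$ is a coherent regret relative to $\delta_a$, and $a\mapsto v_a(X)$ is Borel for every $X$. It is (fully) subaverse if every $v_a$ is. A family of risk measures indexed by $P_0$ has an expectational quadrangle if (1.3) holds for some regret kernel.*

On a finite space, this just requires a coherent regret that depends affinely on $P_0$. Parts (a)–(c) of the next theorem adapt results of [13] and [10] to the present setting. Parts (a) and (b) contain [13, Theorem 5.6].

**Theorem 2.3** (the quadrangle for an arbitrary nominal distribution). *Let $\mathcal V$ be a coherent regret relative to $P_0$, with error $\mathcal E=\mathcal V-E$.*

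(a) *The minima in*
$$\mathcal R(X)=\min_C\{C+\mathcal V(X-C)\},\qquad \mathcal D(X)=\mathcal R(X)-E[X]=\min_C\mathcal E(X-C)$$
*are attained on a nonempty compact interval $\mathcal S(X)$, the statistic. The risk $\mathcal R$ is convex and monotone, with $E[X]\le\mathcal R(X)\le\sup X$. It is positively homogeneous if $\mathcal V$ is.*

(b) *$X$ is neutral for $\mathcal R$ if and only if $X-C$ is neutral for $\mathcal V$ for some $C$. Thus subaversity and full subaversity pass from $\mathcal V$ to $\mathcal R$.*

(c) *For $\beta>0$, $\mathcal V_\beta(X)=\inf_{\lambda>0}\lambda[\beta+\mathcal V(X/\lambda)]$ is a positively homogeneous coherent regret with the same neutral elements as $\mathcal V$. Its risk is $\inf_{\lambda>0}\lambda[\beta+\mathcal R(X/\lambda)]$.*

(d) *A regret kernel yields, for every $P_0$, a coherent regret $\mathcal V=\int v_a\,P_0(da)$. This regret is (fully) subaverse if the kernel is.*

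**Proof.** Put $g(X,\lambda)=\lambda\mathcal E(X/\lambda)$ for $\lambda>0$. This is nonincreasing in $\lambda$. Let $g(X,0)$ be its limit as $\lambda\downarrow0$, so that $X$ is neutral for $\mathcal V$ exactly when $g(X,0)=0$. The function $g$ is lower semicontinuous on $\mathbf L\times[0,\infty)$. At $\lambda=0$, this follows from $g(X_n,\lambda_n)\ge g(X_n,\tau)$ for $\lambda_n\le\tau$. The boundedness in (V2) says that no nonzero constant is neutral.

(a) The function $C\mapsto\mathcal E(X-C)$ is closed, convex, and finite at $C=\sup X$. If it stayed bounded along a sequence with $|C_n|\to\infty$, then $g((X-C_n)/|C_n|,1/|C_n|)\to0$, making $1$ or $-1$ neutral. Its level sets are therefore compact. The properties of $\mathcal R$ follow directly from its formula.

(b) If $X-C$ is neutral for $\mathcal V$, then $\mathcal R(\lambda X)\le\lambda C+\mathcal V(\lambda(X-C))=\lambda E[X]$. Conversely, if $X$ is neutral for $\mathcal R$, part (a) gives $C_n$ with $\mathcal E(n(X-C_n))=0$. Then $\mathcal E(X-C_n)=0$, so $C_n\in\mathcal S(X)$. Any cluster point $C$ has $g(X-C,0)=0$.

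(c) We have $\mathcal V_\beta(X)-E[X]=\min_{\lambda\ge0}\{\lambda\beta+g(X,\lambda)\}$. This is sublinear. It is lower semicontinuous because a bound on its value bounds the minimizing $\lambda$. It vanishes exactly when $g(X,0)=0$. Monotonicity is inherited, and the risk formula follows by exchanging infima.

(d) Lower semicontinuity follows from Fatou's lemma, since $v_a(X)\ge X(a)$. If $X$ is neutral for $\mathcal V$, then for almost every $a$ we have $v_a(nX)=nX(a)$ for all integers $n\ge1$. For those $a$, $X$ is neutral for $v_a$. This gives the boundedness in (V2) and both subaversity assertions. The remaining properties pass directly to the integral. □

## 3 Divergences that rely on densities

In this section $\Omega$ is finite. For every $P_0$, let $\mathcal I(\cdot\|P_0)$ be a stochastic divergence in the sense of [13, Definition 3.4]. That is, it is closed, convex, nonnegative and zero exactly at $P_0$, and the closure of its domain contains every $P$ with $\operatorname{supp}P\subset\operatorname{supp}P_0$. We say that $\mathcal I$ *requires densities* if it is infinite for all other $P$. Write $Q=P/P_0$ on $\operatorname{supp}P_0$.

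Theorem 4.7 of [13] produces expected regrets from $\varphi$-divergences. The following converse shows that, among divergences requiring densities, letting $v_a$ depend on all of $X$ gives nothing more.

**Theorem 3.1** (classification when densities are required). *Let $\Omega$ be finite and let $\mathcal I$ require densities.*

(a) *The parent risk has an expectational quadrangle if and only if*
$$\mathcal I(P\|P_0)=\sum_{a\in\operatorname{supp}P_0}P_0(a)\varphi_a(Q(a)) \tag{3.1}$$
*whenever $P$ has a density. Here the $\varphi_a\ge0$ are closed convex functions, independent of $P_0$, with $\varphi_a(1)=0$ and $1\in\operatorname{int}\operatorname{dom}\varphi_a\subset(0,\infty)$.*

(b) *$\mathcal R_\beta$ has an expectational quadrangle if and only if there are bounds $0\le l(a)<1<r(a)\le\infty$, independent of $P_0$, such that the $\beta$-neighborhood of each $P_0$ consists of the distributions with densities $l\le Q\le r$.*

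**Proof.** Suppose a kernel exists. In either case the risk under $\delta_a$ is $X(a)$, so every $X$ is neutral for that risk. Take $X\ge0$ with $X(a)=0$. By Theorem 2.3(b), some $X-C$ is neutral for $v_a$. By monotonicity, so is $-X$. Neutral elements form a convex cone, so $-C$ is neutral, and hence $C=0$.

For any $X$ with $X(a)=0$ we now have $0\le v_a(X)\le v_a(|X|)=0$. A closed convex function that is constant on a subspace is constant on each translate of it [12, Section 8]. Hence $v_a(X)=u_a(X(a))$ for a function $u_a$ on $\mathbb R$.

For kernels of this form, (V1)–(V3) are equivalent to the stated conditions on $\varphi_a=u_a^*$. In particular, $\{x\mid u_a(x)=x\}=\partial\varphi_a(1)$ is bounded exactly when $1\in\operatorname{int}\operatorname{dom}\varphi_a$. The conjugate of the risk in (1.3) is the right side of (3.1) at distributions with densities, and is infinite elsewhere. This proves both directions of (a).

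In (b), that conjugate must be the indicator of the neighborhood. Take $l(a)$ and $r(a)$ to be the endpoints of the zero set of $\varphi_a$. When $P_0$ has full support, the divergence is continuous at $P_0$ relative to the simplex, which forces $l(a)<1<r(a)$. For the converse, let $\varphi_a$ be the indicator of the given interval. □

CVaR divergence has $l=0$ and $r=1+\beta$. Kullback–Leibler neighborhoods fail the test at every radius. Indeed, any fixed value of $Q(a)$ is admissible when $P_0(a)$ is small enough. This would force $l=0$ and $r=\infty$, whereas $\mathcal I(\delta_a\|P_0)=-\log P_0(a)$ is unbounded.

## 4 A regret for Wasserstein divergence

From now on $\Omega$ is Polish, and $W:\Omega\times\Omega\to[0,\infty)$ is continuous and vanishes exactly on the diagonal. The value $W(\omega,a)$ is the cost of moving from the *source* $a$ to the *destination* $\omega$. The divergence $\mathcal I(P\|P_0)$ is the least expected cost of a coupling of $P$ and $P_0$. For $\lambda\ge0$, put
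$$X^\lambda(a)=\sup_\omega\{X(\omega)-\lambda W(\omega,a)\}.$$
This is lower semicontinuous in $a$ and lies between $X(a)$ and $\sup X$. We record the known duality formulas, following the argument of [18].

**Proposition 4.1** (transport duality). *For all $X\in\mathbf L$, all $P_0$ and all $\beta>0$,*
$$\mathcal R(X;P_0)=E[X^1],\qquad \mathcal R_\beta(X;P_0)=\min_{\lambda\ge0}\{\lambda\beta+E[X^\lambda]\}. \tag{4.1}$$

**Proof.** For $\lambda>0$, clearly $E_P[X]-\lambda\mathcal I(P\|P_0)\le E[X^\lambda]$. By the Lindelöf property, a single sequence of destinations realizes the supremum $X^\lambda(a)$ for all $a$. Sending $a$ to the first $\varepsilon$-optimal destination is a Borel map of bounded cost. The bound is therefore the supremum over $P$.

The function $h(\beta)=\mathcal R_\beta(X;P_0)$ is bounded, concave and nondecreasing on $[0,\infty)$. We have shown that $\sup_{\beta\ge0}\{h(\beta)-\lambda\beta\}=E[X^\lambda]$ for $\lambda>0$, and monotone convergence extends this to $\lambda=0$. Taking $\lambda$ to be a supergradient of $h$ at $\beta$ finishes the proof. □

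Suppose there is a function $w:\Omega\to[0,\infty)$ with
$$\inf w=0,\qquad \alpha(a):=\sup_\omega\{W(\omega,a)-w(\omega)\}<\infty\ \text{ for all }a. \tag{4.2}$$
For bounded $W$, take $w=0$. For $W=d^p$, with $d$ a metric and $p>0$, take $w=2^pd(\cdot,o)^p$ for any point $o$.

**Theorem 4.2** (Wasserstein regret). *Assume (4.2). Let $u:\mathbb R\to(-\infty,\infty]$ be closed, convex and nondecreasing, with $u(0)=0$, $u(x)\ge x$, and $\{x\mid u(x)=x\}$ bounded. Then*
$$v_a(X)=\max\{X^1(a),\ u(G(X))-\alpha(a)\},\qquad G(X)=\sup(X-w), \tag{4.3}$$
*is a fully subaverse regret kernel that yields the Wasserstein parent risk for every $P_0$. The associated regrets $\mathcal V_\beta$ of Theorem 2.3(c) are fully subaverse and yield the neighborhood risks $\mathcal R_\beta$.*

**Proof.** Properties (V1) and (V3) are evident, as is $v_a(X)\ge X(a)$. The function $\alpha$ is nonnegative and lower semicontinuous. Hence $v_a(0)=0$, and $v_a(X)$ is Borel in $a$.

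Suppose $X$ is neutral for $v_a$. Then $\lambda X(\omega)-W(\omega,a)\le\lambda X(a)$ for all $\lambda>0$ and all $\omega$, so $X(a)=\sup X=:c$. As $\lambda\to\infty$, we have $G(\lambda X)/\lambda\to c$ and
$$u(G(\lambda X))-G(\lambda X)\le\lambda c+\alpha(a)-G(\lambda X)=o(\lambda).$$
Since $u(x)-x$ grows at least linearly as $|x|\to\infty$, this forces $c=0$. That proves full subaversity and completes (V2).

Finally, $C+v_a(X-C)\ge X^1(a)$ for every $C$. Equality holds for all $a$ at $C=G(X)$, because $X^1(a)\ge G(X)-\alpha(a)$. Now apply (4.1) and Theorem 2.3. □

**Example 4.3** (the extended divergence). *Let $\Omega$ be finite and let $u$ be the indicator of $(-\infty,0]$. The regret from (4.3) is conjugate to the following extension of Wasserstein divergence to all $Y\ge0$:*
$$\mathcal K(Y)=\min\big\{\langle W,\Pi\rangle+\langle w,Y-\Pi_1\rangle+\langle\alpha,P_0-\Pi_2\rangle\ \big|\ \Pi\ge0,\ \Pi_1\le Y,\ \Pi_2\le P_0\big\},$$
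*where $\Pi_1$ and $\Pi_2$ are the destination and source marginals.*

**Detail.** In computing $\mathcal K^*(X)$, maximization over $Y-\Pi_1\ge0$ imposes $X\le w$. Maximization over $\Pi$ then gives $E[\max\{X^1,-\alpha\}]$, as required. □

Thus mass may be removed at price $\alpha$ and supplied at price $w$. Extensions of this kind are familiar in transport theory [8], [11]. This one supplies the extension asked for after [13, Theorem 4.6].

## 5 Fitting Wasserstein neighborhoods into an expectational quadrangle

The regret $\mathcal V_\beta$ just obtained has an infimum over $\lambda$ outside the expectation. For CVaR divergence, that infimum can be evaluated to give (1.1). We now determine when any choice of regret achieves the same for transport.

**Definition 5.1** (long arcs and regular radii). *Fix $\beta>0$ and put $s(\omega,a)=\beta-W(\omega,a)$. An arc $(\omega,a)$ is short if $s(\omega,a)>0$, and long if $s(\omega,a)<0$. The long arcs are cyclically antimonotone if*
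$$\sum_{i=1}^kW(\omega_i,b_i)\ \ge\ \sum_{i=1}^kW(\omega_{i+1},b_i),\qquad\omega_{k+1}=\omega_1, \tag{5.1}$$
*for every finite list of long arcs $(\omega_i,b_i)$. The radius $\beta$ is regular if $W$ satisfies the triangle inequality or the set $\{W=\beta\}$ has empty interior.*

Condition (5.1) says that a finite assignment made of long arcs is a *most expensive* assignment between its sources and destinations. By separability, at most countably many radii are irregular.

**Proposition 5.2** (construction of the kernel). *Suppose $W$ is bounded and (5.1) holds. Then there are bounded functions $\theta\ge1$ and $\rho\le0$ such that*
$$W(\omega,a)\le\theta(\omega)+\rho(a),\quad\text{with equality on long arcs}. \tag{5.2}$$
*For any such pair, put $\Lambda(X)=\sup(X_+/\theta)$ and*
$$v_a(X)=\max\Big\{\sup_{\omega:\,s(\omega,a)\ge0}\big[X(\omega)+s(\omega,a)\Lambda(X)\big],\ (\beta-\rho(a))\Lambda(X)\Big\}. \tag{5.3}$$
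*This is a finite, positively homogeneous, fully subaverse kernel for $\mathcal R_\beta$. Its statistic consists of the numbers $\sup(X-\lambda\theta)$ with $\lambda$ optimal in (4.1).*

**Proof.** We use the classical chain construction of potentials [12, Theorem 24.8], [16]. If there is no long arc, start with $\theta=0$. Otherwise fix a long arc $(\omega_0,b_0)$ and let
$$\theta(\omega)=\sup\sum_{i=0}^k[W(\omega_{i+1},b_i)-W(\omega_i,b_i)].$$
The supremum is over $k\ge0$ and long arcs $(\omega_i,b_i)$, $1\le i\le k$, with $\omega_{k+1}=\omega$. By (5.1), $|\theta|\le\sup W$. Appending a long arc $(\omega,b)$ to a chain gives
$$\theta(\omega')\ge\theta(\omega)+W(\omega',b)-W(\omega,b).$$
Hence (5.2) holds with $\rho(a)=\sup_\omega\{W(\omega,a)-\theta(\omega)\}$. Adding a large constant to $\theta$ secures $\theta\ge1$ and $\rho\le0$.

The functional $\Lambda$ is continuous, sublinear and monotone. So is $v_a$, since the coefficients of $\Lambda$ in (5.3) are bounded and nonnegative. The inequalities $v_a(X)\ge X(a)+\beta\Lambda(X)$ and $v_a(X)\ge0$ give (V2) and full subaversity.

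If $\sup X<0$, then $v_a(X)=0$. Otherwise $\lambda=\Lambda(X)$ satisfies $\sup(X-\lambda\theta)=0$. By (5.2), we then have $X^\lambda(a)\ge-\lambda\rho(a)$, while $X(\omega)-\lambda W(\omega,a)\le-\lambda\rho(a)$ on long arcs. Therefore
$$v_a(X)=\lambda\beta+X^\lambda(a).$$
In both cases $v_a(X)$ is Borel in $a$.

For $C\le\sup X$, the objective in (1.3) is thus $\lambda\beta+E[X^\lambda]$ with $\lambda=\Lambda(X-C)$. Each $\lambda\ge0$ occurs exactly once, at $C=\sup(X-\lambda\theta)$. For $C>\sup X$ the objective is $C$, which is not minimal. The conclusions follow from (4.1). □

For necessity we assume less than Definition 2.2. In the next two propositions, suppose only the following.

**(H)** *The functionals $v_a:\mathbf L\to(-\infty,\infty]$ are convex and monotone with $v_a(0)=0$. For all $X$ and all finitely supported $P_0$,*
$$\mathcal R_\beta(X;P_0)=\inf_C\Big\{C+\sum_{a\in\operatorname{supp}P_0}P_0(a)v_a(X-C)\Big\}.$$

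Let $\mathcal Y_a$ be the set of finitely supported measures $Y\ge0$ with $\langle X,Y\rangle\le v_a(X)$ for all $X$. Their total mass need not be $1$.

**Proposition 5.3** (decomposition and a common shift). *Assume (H).*

(a) *If $P$ and $P_0$ are finitely supported and $\mathcal I(P\|P_0)\le\beta$, then $P=\sum_{a\in\operatorname{supp}P_0}P_0(a)Y_a$ with $Y_a\in\mathcal Y_a$ supported in $\operatorname{supp}P$.*

(b) *Let $D\subset\Omega$ be finite and nonempty, and let $X\in\mathbb R^D$. Given finitely many $Y_j\in\mathcal Y_{a_j}$ supported in $D$, there is one $C$ with*
$$C+\langle X-C,Y_j\rangle\le\beta+\max_{\omega\in D}\{X(\omega)-W(\omega,a_j)\}\quad\text{for all }j.$$

**Proof.** (a) By (H), $P$ is a subgradient of $\sum P_0(a)v_a$ at $0$. Each $v_a$ is bounded above near the constant $-1$, and hence is continuous there. For convex functions with a common point of continuity, the Moreau–Rockafellar rule says that the subdifferential of the sum is the sum of the subdifferentials. Thus $P=\sum P_0(a)Y_a$ with $Y_a\in\partial v_a(0)\subset\mathbf L^*$. Monotonicity makes each $Y_a$ positive. Then $0\le P_0(a)Y_a\le P$, so $Y_a$ is a measure on $\operatorname{supp}P$.

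(b) Extend $X$ outside $D$ by a constant so negative that the displayed maxima equal $X^1(a_j)$. The required inequalities read
$$C(1-\langle1,Y_j\rangle)\le g_j:=\beta+X^1(a_j)-\langle X,Y_j\rangle.$$
By Farkas' lemma, it suffices to show $\sum m_jg_j\ge0$ for all probability weights with $\sum m_j\langle1,Y_j\rangle=1$. We may discard zero weights. For every $C$,
$$\sum m_j\langle X,Y_j\rangle=C+\sum m_j\langle X-C,Y_j\rangle\le C+\sum m_jv_{a_j}(X-C).$$
By (H) and (4.1), the infimum of the right side is at most $\beta+\sum m_jX^1(a_j)$. □

Say that a signed measure $Z$ *serves* the arc $(\omega,a)$ if
$$\delta_\omega+s(\omega,a)Z\in\mathcal Y_a.$$
For $X\in\mathbb R^D$, call $(\omega,a)$ *tight* if $\omega$ maximizes $X-W(\cdot,a)$ over $D$, and *strictly tight* if it is the only maximizer. Consider finitely many pairs, each consisting of a tight arc and a measure $Z$ on $D$ serving it. Proposition 5.3(b) gives one $C$ such that, for all these pairs,
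$$\langle X-C,Z\rangle\le1\ \text{ if the arc is short},\qquad\langle X-C,Z\rangle\ge1\ \text{ if it is long}. \tag{5.4}$$

**Proposition 5.4** (rigidity of serving measures). *Assume (H). Let finitely many arcs $(\omega_j,a_j)$, with distinct sources, be strictly tight for some $X\in\mathbb R^D$. Suppose they include a short arc and a long arc. Then some $Z$ on $D$ with $\langle1,Z\rangle\ne0$ serves them all. Any measure on $D$ serving one short and one long arc of the list equals $Z$.*

**Proof.** Write $s_j=s(\omega_j,a_j)$, and choose positive probability weights with $\sum m_js_j=0$. The distribution $\sum m_j\delta_{\omega_j}$ lies in the $\beta$-neighborhood of $\sum m_j\delta_{a_j}$. By Proposition 5.3(a), it equals $\sum m_jY_j$ with $Y_j\in\mathcal Y_{a_j}$ supported in $D$.

The arcs are strictly tight for all $X$ in a nonempty open set $U\subset\mathbb R^D$. For each such $X$, Proposition 5.3(b) gives $C(X)$ with
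$$\langle X-C(X),Y_j-\delta_{\omega_j}\rangle\le s_j\quad\text{for all }j.$$
Both sides have weighted sum zero, so all these inequalities are equalities.

Choose $i$ with $s_i\ne0$ and put $Z=(Y_i-\delta_{\omega_i})/s_i$. Then $\langle X-C(X),Z\rangle=1$ on $U$. We cannot have $\langle1,Z\rangle=0$, since a linear functional cannot equal $1$ on an open set. Hence
$$C(X)=(\langle X,Z\rangle-1)/\langle1,Z\rangle.$$
The vectors $X-C(X)$ therefore fill a relatively open subset of the hyperplane $\langle\cdot,Z\rangle=1$, and so they span $\mathbb R^D$. Each $Y_j-\delta_{\omega_j}-s_jZ$ annihilates them and must vanish. Thus $Z$ serves all the arcs.

If $Z'$ also serves a short and a long arc of the list, apply (5.4) to $Z$ and $Z'$ together. The resulting shift must be $C(X)$, and $\langle X-C(X),Z'\rangle=1$ on $U$. The same spanning argument gives $Z'=Z$. □

**Theorem 5.5** (the expectational quadrangle for Wasserstein neighborhoods). *Let $\beta>0$ be regular.*

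(a) *If $W$ is bounded, $\mathcal R_\beta$ has an expectational quadrangle if and only if the long arcs are cyclically antimonotone. The kernel can then be taken finite, positively homogeneous and fully subaverse.*

(b) *Whether or not $W$ is bounded, (H) already implies cyclic antimonotonicity. If $W$ is a metric, (H) also implies that $W$ is bounded.*

**Proof.** By Proposition 5.2, only (b) needs proof. Assume (H), and write
$$\Delta_a(\omega',\omega)=W(\omega',a)-W(\omega,a).$$

*Step 1: a number for each destination.* Let $(\omega,b)$ be long. Apply Proposition 5.4 with $D=\{\omega\}$ and any finite set of sources containing $\omega$ and $b$. By uniqueness, the resulting measure does not depend on that set. Hence there is a number $\theta(\omega)\ne0$ such that
$$Z_\omega:=\delta_\omega/\theta(\omega)\ \text{ serves }(\omega,a)\text{ for every }a\in\Omega. \tag{5.5}$$

*Step 2: passing to a second destination.* Let $(\omega,b)$ be long and $(\omega',a)$ be short, with $\omega'\ne\omega$. We claim that
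$$\Delta_a(\omega',\omega)<\min\{\Delta_b(\omega',\omega),W(\omega',\omega)\}\ \Longrightarrow\ Z_\omega\text{ serves }(\omega',a)\text{ and }\theta(\omega)>0. \tag{5.6}$$
On $D=\{\omega,\omega'\}$, choose $X(\omega')-X(\omega)$ strictly between the two sides of the assumed inequality. The arcs $(\omega,\omega)$, $(\omega,b)$ and $(\omega',a)$ are then strictly tight and have distinct sources. By Proposition 5.4, one measure serves all three, and it is $Z_\omega$. Nonnegativity of $\delta_{\omega'}+s(\omega',a)Z_\omega$ gives $\theta(\omega)>0$.

*Step 3: positive values of $\theta$.* Let $(\omega,b)$ be long, and let $\omega'$ also be the destination of a long arc. Suppose $\theta(\omega),\theta(\omega')>0$. Suppose also that the triangle inequality holds or that $W(\omega',b)\ne\beta$. We claim that
$$\Delta_b(\omega',\omega)\le\theta(\omega')-\theta(\omega). \tag{5.7}$$
We may assume $\omega'\ne\omega$. Take $X=W(\cdot,b)$ on $D=\{\omega,\omega'\}$, so that both arcs from $b$ are tight. Then $Z_{\omega'}$ serves some short tight arc:

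- If $(\omega',b)$ is short, use that arc.
- If $W(\omega,b)\le W(\omega,\omega')+W(\omega',b)$, the arc $(\omega',\omega')$ is tight, and we use it.
- Otherwise $(\omega',b)$ is long, and
$$\Delta_\omega(\omega,\omega')<0<W(\omega,\omega')<\Delta_b(\omega,\omega').$$
By (5.6) with the destinations exchanged, $Z_{\omega'}$ serves $(\omega,\omega)$. This arc is tight because $X(\omega)>X(\omega')$.

Apply (5.4) to this short arc with $Z_{\omega'}$, and to the long arc $(\omega,b)$ with $Z_\omega$. We get
$$X(\omega')-C\le\theta(\omega'),\qquad X(\omega)-C\ge\theta(\omega).$$
Subtraction gives (5.7).

*Step 4: negative values of $\theta$.* Let $(\omega,b)$ be long with $\theta(\omega)<0$. Taking $a=\omega'$ in (5.6) shows that
$$\Delta_b(\omega',\omega)\le-W(\omega,\omega')<0\quad\text{for every }\omega'\ne\omega. \tag{5.8}$$
If $(\omega,b')$ were another long arc, (5.8) with $\omega'=b'$ would give $W(\omega,b')<W(\omega,b)$. Exchanging $b$ and $b'$ would give the opposite inequality. So $(\omega,b)$ is the only long arc into $\omega$. It follows that
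$$\Delta_b(\omega',\omega)\le\Delta_a(\omega',\omega)\quad\text{for all }a\text{ and }\omega'. \tag{5.9}$$
Indeed, a failure of (5.9) would have $a\ne b$ and $\omega'\ne\omega$. By (5.8), it would give $W(\omega',a)<W(\omega,a)\le\beta$. Then (5.6) would make $\theta(\omega)$ positive.

*Step 5: cycles.* Suppose a list of $k$ long arcs violates (5.1), so that
$$\sum_i\Delta_{b_i}(\omega_{i+1},\omega_i)>0.$$
Such lists form an open subset of $\Omega^{2k}$. If the triangle inequality fails, regularity makes each condition $W(\omega_j,b_i)=\beta$ define a closed nowhere dense set. In that case, choose the list to avoid all these conditions.

If $\theta(\omega_i)<0$, then (5.9) gives
$$\Delta_{b_{i-1}}(\omega_i,\omega_{i-1})+\Delta_{b_i}(\omega_{i+1},\omega_i)\le\Delta_{b_{i-1}}(\omega_{i+1},\omega_{i-1}).$$
Deleting the $i$th arc therefore leaves the cyclic sum positive. A single arc has sum zero, so repeated deletion ends with a violating list on which $\theta>0$. But (5.7) bounds its sum by $\sum_i[\theta(\omega_{i+1})-\theta(\omega_i)]=0$. This contradiction proves (5.1).

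Finally, suppose $W$ is an unbounded metric. Any $\omega$ then receives more than one long arc, so $\theta(\omega)>0$ by Step 4. By (5.5), $1+s(\omega,a)/\theta(\omega)\ge0$ for every $a$. Hence $W(\omega,\cdot)\le\beta+\theta(\omega)$, a contradiction. □

**Example 5.6** (metric costs). *For a metric $W$ and any $\beta>0$, $\mathcal R_\beta$ has an expectational quadrangle if and only if $W$ is bounded and some function $\sigma$ satisfies*
$$W(\omega,a)\le\sigma(\omega)+\sigma(a),\quad\text{with equality whenever }W(\omega,a)>\beta.$$

**Detail.** Given (5.2), take $\sigma=(\theta+\rho)/2$. Conversely, the condition gives (5.1) by summation. □

One can read $\sigma$ as the distance to a hub, possibly outside $\Omega$, through which every long trip can be routed at no extra cost. For the discrete metric on a countable set and $\beta<1$, take $\theta=1$ and $\rho=0$. Then (5.3) becomes $v_a(X)=X(a)_++\beta(\sup X)_+$, which recovers the known formula for total variation neighborhoods [17].

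**Example 5.7** (Euclidean costs). *Let $\Omega\subset\mathbb R^n$ be closed and convex, and let $W(\omega,a)=|\omega-a|^p$ with $p>0$. Then $\mathcal R_\beta$ has an expectational quadrangle exactly in the following cases:*

(a) *$\beta\ge(\operatorname{diam}\Omega)^p$, so that $\mathcal R_\beta(X;P_0)=\sup X$;*

(b) *$p=1$ and $\Omega$ is a segment of length at most $2\beta$.*

**Detail.** Convexity of $\Omega$ makes every radius regular. Case (a) is the case without long arcs.

Otherwise the long arcs contain a product of relatively open subsets of the relative interior of $\Omega$. On that product, (5.1) for two arcs applies in both directions. Thus $W$ is a sum there of a function of $\omega$ and a function of $a$, and its mixed second derivative vanishes. With $r=|\omega-a|$, that derivative has eigenvalue $-p(p-1)r^{p-2}$ along $\omega-a$, and $-pr^{p-2}$ in perpendicular directions. So $p=1$ and $\Omega$ is one-dimensional. By Theorem 5.5(b), it is a bounded segment, say $[0,L]$.

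If $\beta\ge L/2$, use $\sigma(x)=|x-L/2|$ in Example 5.6. If $\beta<L/2$, choose $t\in(\beta,L/2)$. The long arcs $(0,t)$ and $(L,L-t)$ then violate (5.1). □

The obstruction depends on the monotonicity of the regret. Fix $o\in\Omega$, and let $v_a(X)=\lambda\beta+X^\lambda(a)$ with $\lambda=X(o)$ when $X(o)\ge0$, and $v_a(X)=\infty$ otherwise. These functionals are convex and reproduce (4.1) for every cost. Monotonicity can instead be kept by giving up exactness, but the statistic must then become unbounded in the limit.

**Theorem 5.8** (approximate expectational quadrangles).

(a) *For every $\beta>0$ and $\eta\in(0,1)$, the risk $(1-\eta)\mathcal R_\beta(X;P_0)+\eta\sup X$ has an expectational quadrangle with a fully subaverse kernel.*

(b) *Let $\beta$ be regular and suppose (5.1) fails. Let a sequence of regret kernels have risks converging to $\mathcal R_\beta(X;P_0)$ for all $X$ and all finitely supported $P_0$. Then, for some such pair, their statistics satisfy $\sup_n\operatorname{dist}(0,\mathcal S^n(X;P_0))=\infty$.*

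**Proof.** (a) Put
$$v_a(X)=\sup_\omega\{(1-\eta)X(\omega)+\eta\beta^{-1}W(\omega,a)\sup X\}\quad\text{if }X\le0,$$
and $v_a(X)=\infty$ otherwise. This is Borel in $a$, satisfies (V1) and (V3), and vanishes at $0$. The bound $v_a(X)\ge(1-\eta)X(a)$ for $X\le0$ gives (V2) and full subaversity. The shifts with finite regret are $C=\sup X+(1-\eta)\beta\lambda/\eta$ with $\lambda\ge0$. For them,
$$C+v_a(X-C)=\eta\sup X+(1-\eta)[\lambda\beta+X^\lambda(a)].$$
Now use (4.1).

(b) Suppose the conclusion fails. Let $v_a(X)\in[X(a),\infty]$ be the limit of $v_a^n(X)$ along a fixed free ultrafilter. Each $v_a$ is convex and monotone with $v_a(0)=0$. The infimum in (H) is at least $\mathcal R_\beta(X;P_0)$.

Given $X$ and a finitely supported $P_0$, choose bounded $C_n\in\mathcal S^n(X;P_0)$, with ultrafilter limit $C$. For $\varepsilon>0$, monotonicity gives $v_a^n(X-C-\varepsilon)\le v_a^n(X-C_n)$ along the ultrafilter. The objective in (H) at $C+\varepsilon$ is therefore at most $\mathcal R_\beta(X;P_0)+\varepsilon$. Thus (H) holds, contradicting Theorem 5.5(b). □

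Two cases remain outside the exact criterion. At an irregular radius of a bounded cost, we have proved only that (5.1) is sufficient. At a regular radius of an unbounded cost that is not a metric, we have proved only that it is necessary. Neither case affects Examples 5.6 and 5.7.
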